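# Minimax regression with non-iid sampling: kernel methods are optimal under pairwise mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of regression when the marginal distributions of the sample converge exponentially to a known limit and dependence is controlled only between pairs of observations. For every symmetric convex class of bounded functions, every seminorm loss and every confidence level of at least 4/5, the risk is given up to constants by one variational quantity. It is attained by a kernel method. The result covers pairwise independence, exponential mixing, and polynomial mixing with any exponent other than one. For classes of type 2 and Hilbert losses, the same quantity gives the root mean square minimax risk under ordinary strong mixing with exponential or summable polynomial decay. For other classes, independence beyond pairs can be worth a power of the sample size. The lower bound rests on a construction that cancels all pair correlations of a mixture exactly.

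*MSC:* 68T05; 62G08; 62C20

*Keywords:* Minimax regression; Sampling with non-identical distributions; Pairwise mixing; Reproducing kernel Hilbert space

## 1. Introduction and main results

This paper asks how well a regression function can be learned from a non-iid sample, and which algorithms achieve this.

Let $X$ be a compact metric space with a Borel probability measure $\rho_X$, and let $Z=X\times[-1,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_X}$. The sampling model is that of Smale and Zhou (2009) and Pan and Xiao (2009). In the sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$, the input $x_i$ has distribution $\rho_X^{(i)}$. The conditional distribution $\rho_x$ of $y_i$ given $x_i=x$ does not depend on $i$. The target is $f_\rho(x)=\int y\,d\rho_x(y)$.

We assume that $f_\rho\in\mathcal F$, where $\mathcal F=-\mathcal F$ is a convex set of Borel functions from $X$ to $[-1,1]$. After scaling, this covers the ball of any regularizing norm that dominates the uniform norm. The error is measured by a seminorm $\|\cdot\|_*$, defined on a linear space containing $\mathcal F$ and bounded on $\mathcal F$. Examples are $L^q$ norms and RKHS norms.

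For a Mercer kernel $K$, let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space (RKHS). Put $K_x=K(x,\cdot)$ and $L_Kf=\int K_xf(x)\,d\rho_X$. With $I=\{i:m/2<i\le m\}$, our algorithm is

$$f_{\mathbf z}=\arg\min_{f\in\mathcal F}\Big\|\frac1{|I|}\sum_{i\in I}y_iK_{x_i}-L_Kf\Big\|_K. \tag{1.1}$$

Precisely, $f_{\mathbf z}$ is the first element of a fixed $L^2_{\rho_X}$-dense sequence in $\mathcal F$ that comes within $m^{-1/2}$ of the infimum.

Pan and Xiao (2009) and Sun and Wu (2010) analyze least-square regularization in an RKHS under strong mixing. Dependence enters the proofs of Pan and Xiao only through a covariance inequality for two observations $z_i,z_j$. Conditions on pairs also appear in Bosq (1998), Johannes and Subba Rao (2007) and Steinwart et al. (2009). Chérief-Abdellatif and Alquier (2022) use one for minimum distance estimators related to (1.1). Work on more general classes, such as Deb and Mukherjee (2024) and Ziemann et al. (2024), uses $\beta$-mixing to compare whole blocks with independent ones. General minimax characterizations are known for independent data (Yang and Barron, 1999; Prasadan and Neykov, 2024) and for dependent Gaussian errors (Yang, 2001).

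A covariance inequality in a Hilbert space might appear to be a limited tool, suited only to RKHS balls and to bounds in expectation. We show that it extracts everything that a condition on pairs provides, for every $\mathcal F$ and every loss.

For $\sigma$-fields $\mathcal A,\mathcal B$, put $\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,E'\in\mathcal B}|P(E\cap E')-P(E)P(E')|$. Fix a sequence $1=\alpha(0)\ge\alpha(1)\ge\cdots$ tending to zero.

**Definition 1.** The sample is *pairwise mixing* if $\alpha(\sigma(z_i),\sigma(z_{i+j}))\le\alpha(j)$ for all $i,j$. It is *strongly mixing* if the same bound holds for $\sigma(z_1,\dots,z_i)$ and $\sigma(z_{i+j},\dots,z_m)$.

**Definition 2.** Let $w(u)=\#\{j\ge0:\alpha(j)>u\}$ for $0<u<1$. We call $\alpha$ *regular* if, for some $A$,

$$\int_0^uw\le Au\,w(u),\qquad 0<u<1. \tag{1.2}$$

We call $\alpha$ *long-range* if $\alpha(j)=\min\{1,aj^{-b}\}$ with $a>0$ and $0<b<1$. We set $n=m$ in the regular case and $n=m^b$ in the long-range case.

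Pairwise independence is regular, with $w=1$. So is $\min\{1,aj^{-b}\}$ for $b>1$, with $w(u)\asymp u^{-1/b}$. So is $\min\{1,a\exp(-cj^b)\}$ for $b,c>0$, with $w(u)\asymp(\log(e/u))^{1/b}$.

**Definition 3.** Fix $0\le s\le1$, $C_0\ge0$ and $0<\vartheta<1$. A law of $\mathbf z$ is *admissible* if it is pairwise mixing, $f_\rho\in\mathcal F$, and

$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C_0\vartheta^i\quad\text{for all }i. \tag{1.3}$$

For $s=0$ this is the total variation norm. For $s>0$ it is the dual Hölder norm. In that case we also assume that $\mathcal F$ is bounded in $C^s(X)$, and that the number of $r$-balls needed to cover $X$ is at most polynomial in $1/r$.

Let $R_m(\delta)$ be the infimum of all $r$ for which some estimator satisfies $P(\|\hat f-f_\rho\|_*>r)\le\delta$ under every admissible law. Let

$$\mathcal E_m=\inf_{\hat f}\ \sup_{\text{admissible laws}}\big(\mathbb E\|\hat f-f_\rho\|_*^2\big)^{1/2}.$$

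Estimators may depend on $\mathcal F$, the loss, $\rho_X$, $\alpha$ and $\delta$.

**Definition 4.** Let $k(x)=K(x,x)$, and let $k^*$ be its decreasing rearrangement on $(0,1)$ with respect to $\rho_X$. Put $|K|_\alpha=\int_0^1k^*w$ in the regular case and $|K|_\alpha=\sup k$ in the long-range case. The *kernel modulus* is

$$\omega(\tau)=\inf_{|K|_\alpha\le1}\omega_K(\tau),\qquad \omega_K(\tau)=\sup\{\|f\|_*:f\in\mathcal F,\ \|L_Kf\|_K\le\tau\}. \tag{1.4}$$

The following results are proved in Section 4.

**Theorem 1.** *Let $\alpha$ be regular or long-range. For all $m\ge1$ and $0<\delta\le1/5$,*

$$c\,\omega\Big(\frac1{\sqrt{n\delta}}\Big)\le R_m(\delta)\le C\,\omega\Big(\frac1{\sqrt{n\delta}}\Big),\qquad c\,\omega\Big(\frac1{\sqrt n}\Big)\le\mathcal E_m\le C\,\omega\Big(\frac1{\sqrt n}\Big). \tag{1.5}$$

*Each upper bound is attained by (1.1) with a suitable Mercer kernel. The lower bounds hold already for identically distributed samples. The constant $c>0$ depends only on $\alpha$, and $C$ depends only on $\alpha$ and the constants in Definition 3.*

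For identically distributed, pairwise independent samples, both constants are absolute. Formula (1.5) resembles the modulus of continuity that Donoho (1994) obtained for a single linear functional in Gaussian noise. Here it holds for every seminorm.

**Remark 1.** Pan and Xiao (2009, Remark 2) ask for bounds of the form $m^{-\theta}\log(1/\delta)$. Since $\omega(\tau)\ge\min\{1,\tau\}\sup_{\mathcal F}\|f\|_*$, no estimator has such a bound on any nontrivial class under the pairwise hypothesis used in their proofs. By (1.5), confidence $1-\delta$ costs exactly a factor $1/\delta$ in $n$.

For many classes the full strong mixing hypothesis does not lower the mean square risk. Let $\|f\|_{\mathcal F}=\inf\{t>0:f\in t\mathcal F\}$. The class has *type 2* with constant $T\ge1$ if

$$\mathbb E\Big\|\sum_l\gamma_lf_l\Big\|_{\mathcal F}^2\le T^2\sum_l\|f_l\|_{\mathcal F}^2$$

for all finite families in its span, where the $\gamma_l$ are independent standard Gaussian variables.

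**Theorem 2.** *Let $\alpha$ be regular, let $\mathcal F$ have type 2 with constant $T$, and let $\|\cdot\|_*$ come from a semi-inner product. Define $\mathcal E_m^{\rm strong}$ like $\mathcal E_m$, using only strongly mixing admissible laws. Then, with constants as in Theorem 1,*

$$\frac cT\,\omega(m^{-1/2})\le\mathcal E_m^{\rm strong}\le C\,\omega(m^{-1/2}).$$

The regularity classes of Pan and Xiao are multiples of $\{L_G^rg:\|g\|\le1\}$ for a Mercer kernel $G$ and $r>1/2$, so they have $T=1$. Theorem 2 gives their minimax risk in both $\|\cdot\|_G$ and $\|\cdot\|$, for each individual $G$ and $\rho_X$. Type 2 plays the role that quadratic convexity plays in Donoho et al. (1990).

Under pairwise independence the modulus has a geometric description. Call $f_1,\dots,f_N$ an *$\varepsilon$-system* if $\|f_i\|=\varepsilon$ for all $i$ and $\sum_i\langle f_i,g\rangle^2\le4\varepsilon^2\|g\|^2$ for all $g$. Orthogonal functions of norm $\varepsilon$ are an example.

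**Theorem 3.** *Suppose that $\alpha(j)=0$ for $j\ge1$ and $\|\cdot\|_*=\|\cdot\|$. Then $\omega(m^{-1/2})$ is within a factor 2 of*

$$\sup\{\varepsilon:\ \mathcal F\text{ contains an }\varepsilon\text{-system of at least }m\varepsilon^2\text{ functions}\}. \tag{1.6}$$

In the iid theory, an error $\varepsilon$ is forced by $\exp(m\varepsilon^2)$ separated functions in a ball of radius of order $\varepsilon$ (Prasadan and Neykov, 2024). Under pairwise independence it is forced by only $m\varepsilon^2$ almost orthogonal ones, and there is no other obstruction. Almost orthogonal families are also the obstruction in statistical query learning (Blum et al., 1994; Feldman, 2017). Here they determine the risk of unrestricted estimators up to a constant.

**Corollary 1.** *Let $X=\mathbb T^d$ with Lebesgue measure, and assume the conditions of Theorem 1.*

(i) *Let $\mathcal F$ be a ball of the Sobolev space $W_p^\sigma$, where $1\le p\le\infty$ and $\sigma>d/p$ is an integer. For the $L^q$ loss with $\max\{p,2\}\le q\le\infty$,*

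$$\mathcal E_m\asymp n^{-\frac{\sigma-d/p+d/q}{2(\sigma-d/p+d)}}.$$

(ii) *Let $\mathcal F$ be the Barron class of real functions $\sum_{l\in\mathbb Z^d}c_le^{2\pi i\,l\cdot x}$ with $\sum_l(1+|l|)|c_l|\le1$. For the $L^2$ loss, $\mathcal E_m\asymp n^{-1/(d+2)}$.*

Take $n=m$. For $p<q=2$, the rate in (i) is the iid rate of *linear* estimators, which nonlinear methods beat by a power of $m$ (Donoho and Johnstone, 1998; Nemirovski, 2000). In (ii), neural networks achieve $(\log m/m)^{1/4}$ from iid data in every dimension (Barron, 1994), while the rate above is that of the whole Lipschitz class. Both advantages are lost, for all algorithms, when the sample is only pairwise independent. These examples also show that type 2 cannot be dropped from Theorem 2.

**Remark 2.** Algorithm (1.1) uses $\rho_X$, and we make no claim about its computational cost. Stationarity is not part of our model. At the boundary $b=1$, the long-range argument gives bounds that differ by a factor $\sqrt{\log(2m)}$. We do not use the rates stated by Pan and Xiao: their bound (3.6) and their term $I_1$ omit the conditional variance of $y$, so those steps require noise-free outputs.

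## 2. Bounding the drift error and the sample error

Below, $C$ denotes constants of the kind allowed in Theorem 1. We use two standard facts about an integrable function $k\ge0$. First,

$$\int_0^uk^*=\inf_{t\ge0}\Big\{ut+\int(k-t)_+\,d\rho_X\Big\},\qquad0\le u\le1. \tag{2.1}$$

Second, $x\sim\rho_X$ can be coupled with a uniform variable $U$ on $(0,1)$ so that $k(x)=k^*(U)$.

In the regular case $|K|_\alpha=\sum_{j\ge0}\int_0^{\alpha(j)}k^*$. In both cases $|K|_\alpha$ is convex, positively homogeneous, monotone in $k$, and at least $\int k\,d\rho_X$.

### 2.1. Drift error

A nearly optimal kernel in (1.4) may be large or rough. We first modify it so that (1.3) can be applied.

**Proposition 1.** *If $|K|_\alpha\le1$, there is a Mercer kernel $K'$ with $|K'|_\alpha\le1$ such that*

$$\|L_Kf\|_K\le\|L_{K'}f\|_{K'}+m^{-1/2},\qquad f\in\mathcal F. \tag{2.2}$$

*Writing $k'(x)=K'(x,x)$, condition (1.3) implies, for $i\in I$, $f\in\mathcal F$ and $t\ge0$,*

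$$\Big\|\int f(x)K'_x\,d(\rho_X^{(i)}-\rho_X)\Big\|_{K'}+\Big|\int(k'-t)_+\,d(\rho_X^{(i)}-\rho_X)\Big|\le\frac Cm. \tag{2.3}$$

*If $s>0$, then $K'(x,x')=\Psi(x)\cdot\Psi(x')$ for a map $\Psi:X\to\mathbb R^N$, where $N$ and the $C^s$ norm of $\Psi$ are at most $Cm^C$.*

**Proof.** Let $\Phi(x)$ be the projection of $K_x$ onto the ball of radius $\sqrt m$ in $\mathcal H_K$. Then

$$\int\|K_x-\Phi(x)\|_K\,d\rho_X=\int(\sqrt k-\sqrt m)_+\,d\rho_X\le\int\frac{k}{4\sqrt m}\,d\rho_X\le\frac1{4\sqrt m}.$$

If $s=0$, take $K'(x,x')=\langle\Phi(x),\Phi(x')\rangle_K$. This gives (2.2).

If $s>0$, choose $r\asymp m^{-1/(2s)}$ so that every $f\in\mathcal F$ oscillates by at most $1/(2\sqrt m)$ on sets of diameter $4r$. Take an $r$-net $c_1,\dots,c_N$ with $N\le Cm^C$. Divide the functions $(2r-\operatorname{dist}(x,c_l))_+$ by their sum, which is at least $r$. This gives a partition of unity with $\sum_l|\phi_l(x)-\phi_l(x')|\le2N\operatorname{dist}(x,x')/r$. Define

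$$Sg=\sum_l\phi_l\,\frac{\int g\phi_l\,d\rho_X}{\int\phi_l\,d\rho_X},$$

omitting terms with zero denominator. The operator $S$ preserves positivity and is self-adjoint. Moreover $S1\le1$, with equality almost everywhere, and $|Sf-f|\le1/(2\sqrt m)$ almost everywhere for $f\in\mathcal F$.

Let $K'$ be the kernel of $\Psi=S\Phi$. This map takes values in a space of dimension at most $N$ and has the required Hölder bound. Jensen's inequality gives $k'\le Sk$ and $\int(Sk-t)_+\,d\rho_X\le\int(k-t)_+\,d\rho_X$. Hence $|K'|_\alpha\le1$, using (2.1) in the regular case. Since $\int f\Psi\,d\rho_X=\int(Sf)\Phi\,d\rho_X$ and $\int\|\Phi\|_K\,d\rho_X\le1$, we obtain (2.2).

In either case the functions $(k'-t)_+$ and $f(x)\langle K'_x,e\rangle_{K'}$, with $\|e\|_{K'}=1$, have $C^s$ norms at most $Cm^C$ (uniform norms if $s=0$). So the left side of (2.3) is at most $Cm^C\vartheta^{m/2}$, which is $O(1/m)$. □

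### 2.2. Sample error

For Hilbert-valued variables write $\operatorname{Cov}(\xi,\eta)=\mathbb E\langle\xi-\mathbb E\xi,\eta-\mathbb E\eta\rangle$. The next inequality is due to Dehling and Philipp (1982).

**Lemma 1.** *Bounded random variables in a separable Hilbert space satisfy*
$$|\operatorname{Cov}(\xi,\eta)|\le15\,\alpha(\sigma(\xi),\sigma(\eta))\,\|\xi\|_\infty\|\eta\|_\infty.$$

Truncation turns this into a quantile bound, as in Merlevède et al. (1997). The resulting functional $\int k^*w$ goes back to Doukhan et al. (1994).

**Proposition 2.** *Let $K'$ be as in Proposition 1, and put $\xi_i=y_iK'_{x_i}$ and $\Delta=\||I|^{-1}\sum_{i\in I}\xi_i-L_{K'}f_\rho\|_{K'}$. Under every admissible law, $\mathbb E\Delta^2\le C/n$.*

**Proof.** Fix $t\ge0$. Write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is the projection of $\xi_i$ onto the ball of radius $\sqrt t$. Both $2\sqrt t\,\|\xi_i''\|_{K'}$ and $\|\xi_i''\|_{K'}^2$ are at most $(k'(x_i)-t)_+$.

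Apply Lemma 1 to $\xi_i',\xi_j'$. For the two mixed terms use $|\operatorname{Cov}(\xi_i'',\xi_j')|\le2\sqrt t\,\mathbb E\|\xi_i''\|_{K'}$, and for the last term use the Cauchy–Schwarz inequality. With (2.3), this gives for $i,j\in I$

$$|\operatorname{Cov}(\xi_i,\xi_j)|\le15\,\alpha(|i-j|)\,t+3\int(k'-t)_+\,d\rho_X+\frac Cm.$$

We minimize over $t$ by (2.1), sum over $i,j$, and bound the bias by (2.3). The result is

$$\mathbb E\Delta^2\le\frac{60}m\sum_{j=0}^{m-1}\int_0^{\alpha(j)}(k')^*+\frac Cm.$$

The sum is at most $1$ in the regular case and at most $Cm^{1-b}$ in the long-range case. □

## 3. Constructing least favorable samples

The lower bound has three steps. Duality supplies a random function $f$ that no kernel detects. We then hide an independent sample with regression function $f$ inside a pairwise independent sample with regression function $0$. Finally we repeat observations as often as $\alpha$ allows.

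### 3.1. A prior from duality

We use the minimax theorem of Fan (1953) in the following form. For a biaffine function on a product of convex sets, maximum over the first set and infimum over the second commute, provided that the first set is compact and the function is continuous in the first variable.

**Proposition 3.** *Let $\tau>0$ and $0<\varepsilon<\omega(\tau)$. There is a finitely supported probability measure $\pi$ on $\mathcal F_\varepsilon=\{f\in\mathcal F:\|f\|_*>\varepsilon\}$ with the following property for all bounded Borel $g$. In the long-range case,*

$$\mathbb E_\pi\langle f,g\rangle^2\le2\tau^2\|g\|_\infty^2. \tag{3.1}$$

*In the regular case,*

$$\mathbb E_\pi\langle f,g\rangle^2\le2\tau^2\int g^2v\,d\rho_X, \tag{3.2}$$

*where $v\ge0$ does not depend on $g$ and satisfies $v^*\le Aw$.*

**Proof.** Let $\mathcal K$ be the closure in $L^2(\rho_X\otimes\rho_X)$ of the Mercer kernels with $|K|_\alpha\le1$. It is convex and bounded, hence weakly compact. Note that $\|L_Kf\|_K^2=\langle K,f\otimes f\rangle$ in this space.

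By (1.4), $\inf_{f\in\mathcal F_\varepsilon}\langle K,f\otimes f\rangle\le\tau^2$ whenever $|K|_\alpha\le1$. The infimum is a 1-Lipschitz function of $K$, so the inequality holds on $\mathcal K$. Apply the minimax theorem to $\mathcal K$ and the finitely supported probability measures on $\mathcal F_\varepsilon$. By homogeneity we obtain $\pi$ with

$$\mathbb E_\pi\langle K,f\otimes f\rangle\le2\tau^2|K|_\alpha\quad\text{for every Mercer kernel }K. \tag{3.3}$$

In the long-range case, $K=g\otimes g$ gives (3.1) for continuous $g$. Lusin's theorem extends it to bounded Borel $g$.

In the regular case we follow the domination argument of Pietsch (1967). Let

$$V=\Big\{v\ge0:\ \int_0^uv^*\le\int_0^uw\ \text{ for }0<u\le1\Big\}.$$

This subset of $L^1_{\rho_X}$ is convex, closed and uniformly integrable, hence weakly compact. Given $K$, couple $x$ and $U$ so that $k(x)=k^*(U)$, and put $v(x)=\mathbb E(w(U)\mid x)$. Then $\int kv\,d\rho_X=|K|_\alpha$, and $v\in V$ by (2.1) and Jensen's inequality.

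For continuous $g$ let $J_g(v)=2\tau^2\int g^2v\,d\rho_X-\mathbb E_\pi\langle f,g\rangle^2$. Take finitely many continuous $g_l$ and a probability vector $(\lambda_l)$. Inequality (3.3) for $K=\sum_l\lambda_lg_l\otimes g_l$ shows that $\max_V\sum_l\lambda_lJ_{g_l}\ge0$. By the minimax theorem, one $v\in V$ satisfies $J_{g_l}(v)\ge0$ for all $l$. By compactness, one $v$ satisfies $J_g(v)\ge0$ for all continuous $g$.

Continuous functions are dense in $L^2((1+v)\rho_X)$, so (3.2) follows. Finally $v^*(u)\le u^{-1}\int_0^uw\le Aw(u)$. □

### 3.2. Cancelling the correlations

In this subsection $x_1,\dots,x_N$ are independent, with distributions $\mu_1,\dots,\mu_N$. Conditional expectations are defined at every point by integrating out the other variables. For functions $g_i\in L^2_{\mu_i}$, let $\mathbf g$ be the random vector $(g_i(x_i))_{i\le N}$. Put $\|\mathbf g\|_\mu^2=\mathbb E|\mathbf g|^2$, where $|\cdot|$ is the Euclidean norm.

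Consider an array $h=(h_{ij})_{i\ne j}$ of bounded Borel functions with $h_{ij}(x,x')=h_{ji}(x',x)$. Let $[h]$ be the least $L$ such that

(a) $|h_{ij}(x,x')|\le L$ for all $i\ne j$ and all $x,x'$;

(b) $\sum_{j\ne i}\int h_{ij}(x,x')^2\,d\mu_j(x')\le L^2$ for all $i$ and $x$;

(c) $\big|\sum_{i\ne j}\mathbb E\,g_i(x_i)h_{ij}(x_i,x_j)g_j'(x_j)\big|\le L\|\mathbf g\|_\mu\|\mathbf g'\|_\mu$ for all $\mathbf g,\mathbf g'$.

The operator norm of the matrix $(h_{ij}(x_i,x_j))$ need not be bounded in terms of $[h]$. The next lemma replaces this matrix by a bounded one with the same conditional expectations. The idea of truncating and iterating is taken from the proof of noncommutative Khintchine inequalities by Haagerup and Musat (2007).

**Lemma 2.** *There is a symmetric matrix $B=B(x_1,\dots,x_N)$ with zero diagonal such that $\|B\|_{\rm op}\le6[h]$ everywhere and*

$$\mathbb E(B_{ij}\mid x_i,x_j)=h_{ij}(x_i,x_j),\qquad i\ne j.$$

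**Proof.** By scaling, it suffices to obtain $\|B\|_{\rm op}\le6$ when $[h]\le1$. Let $H_{ij}=h_{ij}(x_i,x_j)$ and $H_{ii}=0$, and let $e_i$ be the coordinate vectors. By (a) and (b),

$$\mathbb E(|He_i|^2\mid x_i)\le1,\qquad\mathbb E(|He_i|^2\mid x_i,x_j)\le2. \tag{3.4}$$

Given $x_l$, the coordinate $(H\mathbf g)_l$ is a sum of independent terms. By (c), the expected squares of its conditional means sum over $l$ to at most $\|\mathbf g\|_\mu^2$. The expected conditional variances sum to at most $\sum_{l\ne j}\mathbb EH_{lj}^2g_j(x_j)^2$, which is at most $\|\mathbf g\|_\mu^2$ by (b). Hence

$$\mathbb E|H\mathbf g|^2\le2\|\mathbf g\|_\mu^2. \tag{3.5}$$

Suppose now that $g_i=0$. The coordinates $(H\mathbf g)_l$ with $l\ne i$ then do not involve $x_i$. Given $x_i$, the $i$th coordinate has squared mean at most $\|\mathbf g\|_\mu^2$ by (b), and variance at most $\|\mathbf g\|_\mu^2$ by (a). Therefore

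$$\mathbb E(|H\mathbf g|^2\mid x_i)\le4\|\mathbf g\|_\mu^2\qquad\text{if }g_i=0. \tag{3.6}$$

Obtain $B^{(1)}$ from $H$ by clipping its eigenvalues to $[-3/2,3/2]$, and let $D=H-B^{(1)}$. Since $(|t|-3/2)_+\le t^2/6$, the Cauchy–Schwarz inequality in an eigenbasis of $H$ gives

$$|\xi^TD\eta|\le\tfrac16|H\xi|\,|H\eta|,\qquad\xi,\eta\in\mathbb R^N. \tag{3.7}$$

Put $h'_{ij}=\mathbb E(D_{ij}\mid x_i,x_j)$. We check (a)–(c) for $h'$ with $L=1/2$.

By (3.4) and (3.7), $|h'_{ij}|\le1/3$, which gives (a).

If $g_i=0$, then (3.4), (3.6) and (3.7) give, for each $x$,

$$\Big|\sum_{j\ne i}\int h'_{ij}(x,x')g_j(x')\,d\mu_j(x')\Big|=\big|\mathbb E(e_i^TD\mathbf g\mid x_i=x)\big|\le\tfrac13\|\mathbf g\|_\mu.$$

Taking the supremum over $\mathbf g$ gives (b).

The form in (c) for $h'$ equals

$$\mathbb E\,\mathbf g^TD\mathbf g'-\sum_i\mathbb E\,g_i(x_i)g_i'(x_i)D_{ii}.$$

The first term has absolute value at most $\frac13\|\mathbf g\|_\mu\|\mathbf g'\|_\mu$ by (3.5) and (3.7). The second has absolute value at most $\frac16\|\mathbf g\|_\mu\|\mathbf g'\|_\mu$, because $|\mathbb E(D_{ii}\mid x_i)|\le1/6$. Thus $[h']\le1/2$.

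We have shown that $h_{ij}=\mathbb E(B^{(1)}_{ij}\mid x_i,x_j)+h'_{ij}$, with $\|B^{(1)}\|_{\rm op}\le3/2$ and $[h']\le1/2$. Repeat the step on $h'$ at half the scale, and continue. The resulting matrices have a sum of norm at most $3$, and the remainders tend to zero uniformly. Deleting the diagonal of the sum at most doubles its norm. □

For $|f|\le1$, let $P_f$ be the law of $N$ independent pairs $(x_i,y_i)$ with $x_i\sim\mu_i$, $y_i\in\{-1,1\}$ and $\mathbb E(y_i\mid x_i)=f(x_i)$.

**Proposition 4.** *Let $\nu=\sum_i\mu_i$. Let $f$ be a random function with a symmetric, finitely supported distribution. Suppose that $|f|\le1/4$ and*

$$\mathbb E\Big(\int fg\,d\nu\Big)^2\le\frac1{16}\int g^2\,d\nu\quad\text{for all bounded Borel }g. \tag{3.8}$$

*Then there is a probability measure $Q\ge\frac12\mathbb EP_f$ on $Z^N$ under which every observation, and every two observations, have the same law as under $P_0$.*

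**Proof.** Let $\Gamma(x,x')=\mathbb Ef(x)f(x')$ and $h_{ij}=-\Gamma$. We claim that $[h]\le1/16$. Condition (a) is clear. By (3.8) and Cauchy–Schwarz, $|\int\Gamma(x,\cdot)g\,d\nu|\le\frac1{16}\|g\|_{L^2_\nu}$, which gives (b).

For (c) it suffices to treat bounded $g_i$. Put $g=\sum_ig_i\,d\mu_i/d\nu$. The densities sum to one, so $\int g^2d\nu\le\|\mathbf g\|_\mu^2$. By (3.8),

$$\mathbb E\Big(\sum_i\int fg_i\,d\mu_i\Big)^2\le\tfrac1{16}\|\mathbf g\|_\mu^2.$$

Applying this to one coordinate at a time gives the same bound for $\sum_i\mathbb E(\int fg_i\,d\mu_i)^2$. The symmetric form in (c) is the difference of these two nonnegative forms, so its norm is at most $1/16$.

Lemma 2 now gives $B$ with $\|B\|_{\rm op}\le3/8$. We realize it by signs, using the device of Krivine (1979). Let $\Sigma_{ii}=1$ and $\Sigma_{ij}=\sin(\pi B_{ij}/2)$ for $i\ne j$. The operator norm is submultiplicative for entrywise products, so the sine series gives

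$$\|\Sigma-\mathrm{Id}\|_{\rm op}\le\sinh(3\pi/16)<1.$$

Thus $\Sigma$ is a correlation matrix. Given $x_1,\dots,x_N$, let $(y_i)$ be the signs of a centered Gaussian vector with covariance $\Sigma$. These signs have conditional means zero and conditional correlations $\frac2\pi\arcsin\Sigma_{ij}=B_{ij}$.

Call the resulting law $Q'$, and put $Q=\frac12\mathbb EP_f+\frac12Q'$. In both components the inputs have law $\bigotimes_i\mu_i$, and the outputs have conditional mean zero. The value of $\mathbb E(y_iy_j\mid x_i,x_j)$ is $\Gamma(x_i,x_j)$ in the first component and $-\Gamma(x_i,x_j)$ in the second. Hence under $Q$ the pair $(y_i,y_j)$ is uniform on $\{-1,1\}^2$ given $(x_i,x_j)$. □

Alon et al. (2003) make random bits exactly $k$-wise independent by mixing in corrections, one correlation at a time. In Proposition 4 all correlations are corrected together, so the original law keeps weight $1/2$ for every $N$.

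### 3.3. Repeating observations

Let $\alpha$ be regular, and take $\pi$ and $v$ from Proposition 3. We repeat the points at which $v$ is large, in the spirit of the Markov chain examples of Doukhan et al. (1994).

For integers $t\ge0$ put

$$u_t=4^{-t},\qquad\kappa_t=\frac{u_t-u_{t+1}}{1-u_{t+1}}\le u_t,\qquad\ell_0=1,\qquad\ell_t=w(2u_t)\quad(t\ge1).$$

Couple $x\sim\rho_X$ and $U$ so that $v(x)=v^*(U)$. Let $\mu_t$ be the law of $x$ given $u_{t+1}<U\le u_t$. Then

$$\rho_X=\sum_t\tfrac34u_t\,\mu_t. \tag{3.9}$$

At each level $t$, cut $\{1,\dots,m\}$ into $\lceil m/\ell_t\rceil$ consecutive blocks of length at most $\ell_t$. Declare each block *active* with probability $\kappa_t$, independently over all blocks and levels. Since $\kappa_0=1$, every index lies in an active block. The set of active blocks, called the *pattern*, is almost surely finite.

Give each active block of level $t$ an independent pair $(x,y)$ with $x\sim\mu_t$, $y\in\{-1,1\}$ and $\mathbb E(y\mid x)=f(x)$. Let $z_i$ be the pair of the highest active block containing $i$. Denote the law of this construction by $\bar P_f$. Let $N_t$ be the number of active blocks of level $t$, and put $\nu=\sum_tN_t\mu_t$.

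**Proposition 5.** *Under $\bar P_f$ the sample is strongly mixing, each $x_i$ has law $\rho_X$, and the regression function is $f$. There are a constant $C_1$ depending only on $\alpha$ and a set of* good *patterns of probability at least $3/4$ on which*

$$\mathbb E_\pi\Big(\int fg\,d\nu\Big)^2\le C_1m\tau^2\int g^2\,d\nu\quad\text{for all bounded Borel }g. \tag{3.10}$$

**Proof.** The product $\prod_{t'>t}(1-\kappa_{t'})$ telescopes to $1-u_{t+1}$. So $z_i$ comes from level $t$ with probability $\frac34u_t$, and (3.9) gives its distribution.

A block that meets both $\{1,\dots,i\}$ and $\{i+j,\dots,m\}$, with $j\ge1$, has $\ell_t>j$. Its level therefore satisfies $2u_t<\alpha(j)$. There is at most one such block per level. By the same telescoping product, the event $E$ that one of them is active has probability at most $\alpha(j)/2$. Given $E^c$, the two parts of the sample are independent. By the law of total covariance, their mixing coefficient is at most $\frac54P(E)\le\alpha(j)$.

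Put $m_t=mu_t/\ell_t$, so that $m_{t+1}\le m_t/4$. Call a pattern good if $N_t\le\Lambda m_t$ for all $t$, where $\Lambda\ge4$ is to be chosen.

If $\ell_t\le m$, the mean and variance of $N_t$ are at most $2m_t$. Markov's inequality, the bound $P(N_t\ge1)\le\mathbb EN_t$ and Chebyshev's inequality give

$$P(N_t>\Lambda m_t)\le2\min\{\Lambda^{-1},m_t,m_t^{-1}\}\le2\Lambda^{-1/2}\min\{m_t,m_t^{-1}\}^{1/2}.$$

These bounds sum to at most $8\Lambda^{-1/2}$.

If $\ell_t>m$, then $N_t\le1$. The event $N_t>\Lambda m_t$ then requires $u_t/\ell_t<1/\Lambda$, and has probability at most $u_t$. The sum of $u_t$ over all $t$ with $u_t/\ell_t<1/\Lambda$ tends to zero as $\Lambda\to\infty$. So some $\Lambda$ depending only on $\alpha$ gives the good patterns probability at least $3/4$.

By (1.2), $w(u/8)\le8Aw(u)$. Hence $v\le Aw(u_{t+1})\le C_2\ell_t$ holds $\mu_t$-almost everywhere, with $C_2$ depending only on $\alpha$. For a good pattern, $\nu$ has a bounded density $\varphi$ with respect to $\rho_X$. By (3.9),

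$$v\varphi\,\rho_X=\sum_tN_tv\,\mu_t\le C_2\Lambda m\sum_tu_t\mu_t=\tfrac43C_2\Lambda m\,\rho_X.$$

Applying (3.2) to $g\varphi$ proves (3.10) with $C_1=\frac83C_2\Lambda$. □

## 4. Deriving minimax rates

We may assume that $\|\cdot\|_*$ does not vanish on $\mathcal F$, so that $\omega(\tau)>0$ for $\tau>0$.

**Proof of Theorem 1.** *Upper bounds.* Let $\tau\ge m^{-1/2}$. Choose $K$ with $|K|_\alpha\le1$ and $\omega_K(\tau)\le2\omega(\tau)$, and run (1.1) with the kernel $K'$ of Proposition 1.

The function $h=(f_{\mathbf z}-f_\rho)/2$ lies in $\mathcal F$, and $\|L_{K'}h\|_{K'}\le\Delta+m^{-1/2}$. By (2.2), $\|L_Kh\|_K\le\Delta+2\tau$. Convexity of $\mathcal F$ gives $\omega_K(t\tau)\le t\,\omega_K(\tau)$ for $t\ge1$. Therefore

$$\|f_{\mathbf z}-f_\rho\|_*\le4\,(2+\Delta/\tau)\,\omega(\tau). \tag{4.1}$$

With $\tau=n^{-1/2}$, Proposition 2 gives the bound on $\mathcal E_m$. With $\tau=(n\delta)^{-1/2}$, Proposition 2 and Markov's inequality give the bound on $R_m(\delta)$.

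*Lower bounds.* Let $\tau=(n\delta)^{-1/2}$ and $0<\varepsilon<\omega(\tau)$, and take $\pi$ from Proposition 3. Fix $0<c\le1/4$, to be chosen. With probability $5\delta$ let $\tilde f=\pm cf$, where $f\sim\pi$ and the sign is independent and uniform. Otherwise let $\tilde f=0$.

In the regular case, choose $c$ with $5c^2C_1\le1/16$. By (3.10), $\tilde f$ satisfies (3.8) for every good pattern. Define $\bar Q$ by the construction of Section 3.3 with one change. The pairs of the active blocks have the joint law $Q$ of Proposition 4 if the pattern is good, and the law $P_0$ otherwise.

Any two observations have the same joint law under $\bar Q$ as under $\bar P_0$. So $\bar Q$ is admissible, with regression function $0$. For every event $E$ determined by the sample,

$$\bar Q(E)\ge\tfrac12\,\mathbb E\,\bar P_{\tilde f}\big(E\cap\{\text{the pattern is good}\}\big). \tag{4.2}$$

In the long-range case, let $\bar P_f$ instead be the iid law with marginal $\rho_X$, outputs $\pm1$ and regression function $f$. Put $\bar Q=\mathbb E\bar P_{\tilde f}$. For a Borel set $E\subset Z$,

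$$\bar P_f(z_i\in E)=\bar P_0(z_i\in E)+\langle f,g_E\rangle,\qquad g_E(x)=\tfrac12\big(1_E(x,1)-1_E(x,-1)\big).$$

By symmetry, $\bar Q$ has the marginals of $\bar P_0$. For $i\ne j$, the covariance under $\bar Q$ of $1_E(z_i)$ and $1_{E'}(z_j)$ is $\mathbb E\langle\tilde f,g_E\rangle\langle\tilde f,g_{E'}\rangle$. By (3.1), its absolute value is at most $\frac52c^2m^{-b}$. Choosing $\frac52c^2\le\min\{1,a\}$ makes $\bar Q$ admissible. Then (4.2) holds with no condition on a pattern.

Now suppose that an estimator has error at most $r=c\varepsilon/2$ with probability at least $1-\delta$ under every admissible law. If $\tilde f\ne0$, then $\|\tilde f\|_*>2r$, so $\bar P_{\tilde f}(\|\hat f\|_*>r)\ge1-\delta$. By (4.2),

$$\bar Q(\|\hat f\|_*>r)\ge\tfrac12\cdot5\delta\cdot\big(\tfrac34-\tfrac15\big)>\delta.$$

This is a contradiction, since the regression function of $\bar Q$ is $0$. Letting $\varepsilon$ increase to $\omega(\tau)$ gives $R_m(\delta)\ge c\,\omega(\tau)/2$. Finally, Markov's inequality gives $\mathcal E_m\ge R_m(1/5)/\sqrt5$, and $\omega$ is nondecreasing. □

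**Proof of Theorem 2.** Strong mixing implies pairwise mixing, so only the lower bound needs proof. Take $\tau=m^{-1/2}$ and $0<\varepsilon<\omega(\tau)$. Let the prior of Proposition 3 have atoms $f_1,\dots,f_L$ with masses $\pi_1,\dots,\pi_L$. For $\theta\in\mathbb R^L$ put

$$f_\theta=\frac1{8T}\sum_l\theta_l\sqrt{\pi_l}\,f_l,\qquad\chi(\theta)=\min\{1,(3-8\|f_\theta\|_{\mathcal F})_+\}.$$

Since $8T\|f_\theta\|_{\mathcal F}\le|\theta|$, the function $\chi$ is 1-Lipschitz. On its support, $f_\theta\in\mathcal F$ and $|f_\theta|\le1/2$. For a standard Gaussian vector $\gamma$, type 2 and Markov's inequality give $P(\chi(\gamma)=1)\ge3/4$.

Give $\theta$ the density proportional to $\chi^2$ times the Gaussian density, and draw the sample from the strongly mixing law $\bar P_{f_\theta}$. Condition on a good pattern, and reveal the pairs of all active blocks. In a direction $\eta\in\mathbb R^L$, the Fisher information of the prior is

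$$\frac{4\,\mathbb E\big(\partial_\eta\chi(\gamma)-\tfrac12\chi(\gamma)\,\eta\cdot\gamma\big)^2}{\mathbb E\chi(\gamma)^2}\le12|\eta|^2.$$

By (3.10) and Cauchy–Schwarz, $|\int f_\eta g\,d\nu|\le\frac18\sqrt{C_1}\,|\eta|\,\|g\|_{L^2_\nu}$. So the Fisher information of the data is

$$\int\frac{f_\eta^2}{1-f_\theta^2}\,d\nu\le C_1|\eta|^2.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean square error for $\eta\cdot\theta$ from below by $|\eta|^4$ divided by the sum of the prior information and the expected data information. The error is thus at least $|\eta|^2/(12+C_1)$.

Let $e$ run through a $\langle\cdot,\cdot\rangle_*$-orthonormal basis of the span of the $f_l$, modulo null vectors. Each $\langle f_\theta,e\rangle_*$ equals $\eta\cdot\theta$ for some $\eta$ with $|\eta|^2=(8T)^{-2}\mathbb E_\pi\langle f,e\rangle_*^2$. Summing over $e$ and averaging over patterns, we get for every estimator

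$$\mathbb E\|\hat f-f_\theta\|_*^2\ge\frac34\cdot\frac{\varepsilon^2}{64\,T^2(12+C_1)}.$$

Let $\varepsilon$ increase to $\omega(\tau)$. □

The next proof uses the case of unit second moments in Theorem 1.4 of Marcus et al. (2015).

**Lemma 3.** *Let $\xi_i$ be finitely many independent, finitely supported random vectors in a finite-dimensional Hilbert space. If $\sum_i\mathbb E\,\xi_i\otimes\xi_i=\mathrm{Id}$ and $\mathbb E|\xi_i|^2\le1$ for all $i$, then $\|\sum_i\xi_i\otimes\xi_i\|_{\rm op}\le4$ with positive probability.*

The conclusion also holds when $\sum_i\mathbb E\,\xi_i\otimes\xi_i\le\mathrm{Id}$, because the sum can be completed to the identity by deterministic vectors of norm at most one.

**Proof of Theorem 3.** Put $\tau=m^{-1/2}$. Here $|K|_\alpha=\int k\,d\rho_X$ is the trace of $L_K$ on $L^2_{\rho_X}$. Suppose that $\mathcal F$ contains an $\varepsilon$-system of size $N\ge m\varepsilon^2$, and let $|K|_\alpha\le1$. Diagonalizing $L_K$ gives

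$$\frac1N\sum_i\|L_Kf_i\|_K^2=\frac1N\sum_i\langle f_i,L_Kf_i\rangle\le\frac{4\varepsilon^2}N\le4\tau^2.$$

So one of the functions $f_i/2$ shows that $\omega_K(\tau)\ge\varepsilon/2$.

Conversely, let $0<\varepsilon<\omega(\tau)$. Proposition 3 applies with $A=1$ and $v\le1$. After shrinking its atoms, we have a prior on functions in $\mathcal F$ of norm $\varepsilon$ with $\mathbb E\,f\otimes f\le2\tau^2\,\mathrm{Id}$.

Let $N=\lceil m\varepsilon^2/4\rceil$. If $N=1$, any atom is an $\varepsilon$-system. Otherwise $N\le m\varepsilon^2/2$, and Lemma 3, applied to $N$ independent copies of $f/\varepsilon$, gives an $\varepsilon$-system of size $N$. Halving its members shows that (1.6) is at least $\varepsilon/2$. □

**Proof of Corollary 1.** By Theorem 1 it suffices to compute $\omega(\tau)$ for $\tau\le1$. Constants may now depend on the class and the loss.

The trace of $L_K$ is at most $|K|_\alpha$. So the averaging argument above gives $\omega(\tau)\ge\varepsilon$ whenever $\mathcal F$ contains $N$ orthogonal functions with $\|f_i\|^2\le N\tau^2$ and $\|f_i\|_*\ge\varepsilon$.

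For upper bounds let $\Pi_J$ be the projection onto the frequencies $|l|_\infty\le2J$. Its kernel has constant diagonal $(4J+1)^d$. Normalize it to a kernel $K$ with $|K|_\alpha=1$. Then $\|L_Kf\|_K\le\tau$ implies $\|\Pi_Jf\|\le CJ^{d/2}\tau$.

(i) Take $J=\lceil\tau^{-1/(\sigma-d/p+d)}\rceil$, and let $V_Jf$ be the de la Vallée Poussin mean. The Jackson and Nikol'skii inequalities (Nikol'skii, 1975) give, for $f\in\mathcal F$,

$$\|f-V_Jf\|_{L^q}\le CJ^{-(\sigma-d/p+d/q)},\qquad\|V_Jf\|_{L^q}\le CJ^{d/2-d/q}\|\Pi_Jf\|.$$

Hence $\omega(\tau)\le CJ^{-(\sigma-d/p+d/q)}$. For the reverse bound take $J^d$ disjoint smooth bumps of width $1/J$ and height $cJ^{-(\sigma-d/p)}$. For small $c$ they lie in $\mathcal F$ and have squared $L^2$ norms at most $J^d\tau^2$. Their $L^q$ norms have order $J^{-(\sigma-d/p+d/q)}$.

(ii) Take $J=\lceil\tau^{-2/(d+2)}\rceil$. Since $\|f-\Pi_Jf\|\le1/J$ on $\mathcal F$, we have $\omega(\tau)\le C/J$. For the reverse bound use, as in Barron (1993), the orthogonal functions $\cos(2\pi l\cdot x)/(1+\sqrt dJ)$ with $l\in\{1,\dots,J\}^d$. Their squared norms are at most $J^{-2}\le J^d\tau^2$. □

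Decay of correlations is a second condition on pairs. It is the usual hypothesis for orbits of chaotic maps, which are not $\alpha$-mixing (see Steinwart and Anghel, 2009). Like (1.3), it involves only Hölder test functions.

**Definition 5.** The sample has *exponential decay of correlations* with constants $a,c_0>0$ if, for all $g\in C^s(X)$ and $i\ne j$,

$$|\operatorname{Cov}(y_ig(x_i),y_jg(x_j))|\le ae^{-c_0|i-j|}\|g\|_{C^s(X)}^2. \tag{4.3}$$

**Theorem 4.** *Let $s>0$, and replace pairwise mixing by (4.3) in Definition 3. Let $\omega_0$ be the modulus (1.4) of pairwise independence. For $0<\delta\le1/5$,*

$$c\,\omega_0\Big(\frac1{\sqrt{m\delta}}\Big)\le R_m(\delta)\le C\sqrt{\log(2m)}\;\omega_0\Big(\frac1{\sqrt{m\delta}}\Big),$$

*where $c$ is absolute and $C$ depends only on $a$, $c_0$ and the constants in Definition 3.*

**Proof.** Pairwise independent samples satisfy (4.3), so Theorem 1 gives the lower bound.

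For the upper bound take $K'$ and $\Psi$ from Proposition 1, and $\xi_i$ as in Proposition 2. Applying (4.3) to each coordinate of $\Psi$ gives $|\operatorname{Cov}(\xi_i,\xi_j)|\le Cm^Ce^{-c_0|i-j|}$ for $i\ne j$. This is at most $1/m$ once $|i-j|$ exceeds a constant multiple of $\log(2m)$. For the remaining pairs in $I$, Cauchy–Schwarz and (2.3) give the bound $1+C/m$. Hence $\mathbb E\Delta^2\le C\log(2m)/m$. Now apply (4.1) with $\tau=(m\delta)^{-1/2}$ and Markov's inequality. □

## References

Alon, N., Goldreich, O., Mansour, Y., 2003. Almost k-wise independence versus k-wise independence. Inform. Process. Lett. 88, 107–110.

Barron, A.R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 930–945.

Barron, A.R., 1994. Approximation and estimation bounds for artificial neural networks. Machine Learning 14, 115–133.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S., 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. Proc. 26th STOC, 253–262.

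Bosq, D., 1998. Nonparametric Statistics for Stochastic Processes, second ed. Springer, New York.

Chérief-Abdellatif, B.-E., Alquier, P., 2022. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. Bernoulli 28, 181–213.

Deb, N., Mukherjee, D., 2024. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dehling, H., Philipp, W., 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. 10, 689–701.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Donoho, D.L., Johnstone, I.M., 1998. Minimax estimation via wavelet shrinkage. Ann. Statist. 26, 879–921.

Donoho, D.L., Liu, R.C., MacGibbon, B., 1990. Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1416–1437.

Doukhan, P., Massart, P., Rio, E., 1994. The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincaré Probab. Statist. 30, 63–82.

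Fan, K., 1953. Minimax theorems. Proc. Nat. Acad. Sci. USA 39, 42–47.

Feldman, V., 2017. A general characterization of the statistical query complexity. Proc. 30th COLT.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Haagerup, U., Musat, M., 2007. On the best constants in noncommutative Khintchine-type inequalities. J. Funct. Anal. 250, 588–624.

Johannes, J., Subba Rao, S., 2007. Nonparametric estimation for dependent data with an application to panel time series. arXiv:0706.3923.

Krivine, J.-L., 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math. 31, 16–30.

Marcus, A.W., Spielman, D.A., Srivastava, N., 2015. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math. 182, 327–350.

Merlevède, F., Peligrad, M., Utev, S., 1997. Sharp conditions for the CLT of linear processes in a Hilbert space. J. Theoret. Probab. 10, 681–693.

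Nemirovski, A., 2000. Topics in non-parametric statistics. In: Lecture Notes in Mathematics, vol. 1738. Springer, Berlin.

Nikol'skii, S.M., 1975. Approximation of Functions of Several Variables and Imbedding Theorems. Springer, Berlin.

Pan, Z.-W., Xiao, Q.-W., 2009. Least-square regularized regression with non-iid sampling. J. Statist. Plann. Inference 139, 3579–3587.

Pietsch, A., 1967. Absolut p-summierende Abbildungen in normierten Räumen. Studia Math. 28, 333–353.

Prasadan, A., Neykov, M., 2024. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

Smale, S., Zhou, D.X., 2009. Online learning with Markov sampling. Anal. Appl. 7, 87–113.

Steinwart, I., Anghel, M., 2009. Consistency of support vector machines for forecasting the evolution of an unknown ergodic dynamical system from observations with unknown noise. Ann. Statist. 37, 841–875.

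Steinwart, I., Hush, D., Scovel, C., 2009. Learning from dependent observations. J. Multivariate Anal. 100, 175–194.

Sun, H.W., Wu, Q., 2010. Regularized least square regression with dependent samples. Adv. Comput. Math. 32, 175–189.

Yang, Y., 2001. Nonparametric regression with dependent errors. Bernoulli 7, 633–655.

Yang, Y., Barron, A., 1999. Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27, 1564–1599.

Ziemann, I., Tu, S., Pappas, G.J., Matni, N., 2024. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
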